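# Calibrating Infinite-Horizon Returns from Logarithmically Short Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

A discounted return depends on about $H=1/(1-\gamma)$ future rewards, while logged trajectories often have length $T\ll H$. The existing conformal approach imputes the missing tail from a fitted model, so its coverage depends on the accuracy of that model. We show that no model is needed when the state–reward chain of the target policy contracts mean-zero functions in $L^2$ by a factor $\lambda<1$. On any state space, for any predictor and any integrable rewards, we calibrate both tails of a prediction interval from $N$ trajectories. The finite-sample error is $\widetilde O(\sqrt H\{\lambda^T+(NT)^{-1/2}\})$ on-policy and $\widetilde O(\sqrt H\{\lambda^T+N^{-\beta}\})$ off-policy, where $\beta>0$ is explicit and does not depend on $H$. Both rates are minimax optimal up to logarithmic factors. The problem therefore has a sharp threshold at $T=\log H/\{2\log(1/\lambda)\}$. Above it, about $H$ on-policy transitions suffice for asymptotically exact coverage. Below it, every valid procedure is sometimes polynomially too wide, however many trajectories it receives.

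## 1 Introduction

**Motivation.** A clinical study may follow patients for weeks, although the outcome of a treatment policy accumulates over years. Gan, Lu, Zhang and Liu (2025) ask for a distribution-free prediction interval for such an outcome. They calibrate on pseudo-returns, each made of $k\le T$ observed rewards and a tail drawn from a distributional reinforcement learning (RL) model. Their asymptotic coverage bound loses two terms. One is the error of a density ratio estimate. The other is $\{2\bar p\,\gamma^k\,\mathbb E\bar W_1\}^{1/2}$, where $\bar p$ bounds the return density and $\bar W_1$ is the Wasserstein error of the model.

When $T\ll H$ we have $\gamma^k\approx1$, so calibration removes almost none of the model error. This leaves the basic question open. Can a black-box predictor be calibrated against a return that is far longer than anything in the data, and how long must the trajectories be?

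**Challenges.** There are three obstacles.

- **No labels.** No trajectory reveals even an approximate return.
- **No revisits.** On a general state space, trajectories never meet. They cannot be joined at common states, and the transition kernel cannot be learned without further structure.
- **Accumulating error.** A synthetic trajectory of length $H$ has many junctions, and each contributes bias and noise.

**Contributions.** We answer the question under a spectral gap condition.

*(1) Signed Pseudo-Returns.* We concatenate replayed fragments without matching their states, and cancel the junction errors with signed weights. The method uses no return model and no state density ratio.

*(2) Finite-Sample Calibration.* We bound undercoverage and overcoverage, both on-policy and off-policy (Theorems 1 and 2). The return may be discrete, heavy-tailed or dominated by rare events.

*(3) Minimax Rates and a Sharp Threshold.* Matching lower bounds identify the critical trajectory length, including its constant (Theorem 3 and Corollary 1).

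*(4) The Role of the Gap.* Without the condition, model-free calibration is impossible for every $T\le H$. The condition also cannot be replaced by mixing of the states alone. Even with i.i.d. states, the error can be of order $1/T$ (Theorem 4).

### 1.1 Related Work

**Conformal Prediction for RL.** Gan et al. (2025) is the closest work, and we adopt its problem. It assumes no spectral gap and relies on model accuracy instead. Foffano et al. (2023) and Zhang et al. (2023) study off-policy prediction when the complete outcome is recorded. Our subsampling step is related to that of Zhang et al. Results for dependent data, such as Zheng and Proutiere (2024) and Barber and Pananjady (2025), also use observed labels.

**Off-Policy Evaluation.** Recent guarantees for return distributions use tabular models or function approximation (Cheng et al., 2026; Kuang et al., 2026). For the mean return, estimated state density ratios avoid exponential dependence on the horizon (Kallus and Uehara, 2022). Hu and Wager (2023) find the minimax rate for the stationary mean reward of a partially observed process under one-step contraction in total variation. Our exponent $\beta$ has the form they discovered, and our lower bound uses their idea of a signal that requires a long run of target actions. We show that the same exponent governs the whole return distribution.

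**Memory Expansions.** The algebra behind our signed weights is classical. The coefficients are Boolean cumulants (Speicher and Woroudi, 1997), also known as centered moments (Saulis and Statulevičius, 1991). Truncated memory kernels of this kind are used to extrapolate short simulations in physics and chemistry (Cerrillo and Cao, 2014; Aristoff et al., 2023; Lorpaiboon et al., 2024). We apply the expansion to Fourier-weighted transition operators in the style of Nagaev (1957). Our main technical result is a stability bound for the empirical expansion that is uniform over frequencies and reward laws.

## 2 Problem Formulation

**Data and Setup.** Consider a time-homogeneous Markov decision process (MDP) with standard Borel state and action spaces, in which $(R_t,S_{t+1})\sim\mathcal P(\cdot\mid S_t,A_t)$. We observe $N$ independent trajectories $\{(S_{it},A_{it},R_{it})\}_{t=0}^{T-1}$. Each starts from a law $\mathcal P_0$ and follows a behavior policy $\pi_b$.

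An independent test trajectory starts at $S_{\rm test}\sim\mathcal P_0$, follows a target policy $\pi$, and earns $G=\sum_{t\ge0}\gamma^tR_t$. Both policies are stationary and Markov. Throughout, $H=1/(1-\gamma)\ge2$ and $T\le H$.

**Objective.** Let $\hat v$ be any predictor of $G$, fitted on separate data and treated as fixed. To break ties, draw an independent $U\sim\mathcal N(0,\epsilon^2)$ with $\epsilon\in(0,1]$. Our bounds depend on $\epsilon$ only through $\log(1/\epsilon)$, so it can be taken very small.

A *calibration rule* computes offsets $\hat q_{\alpha/2}$ and $\hat q_{1-\alpha/2}$ from the data and reports
$$\widehat C(S_{\rm test})=\hat v(S_{\rm test})+U+[\hat q_{\alpha/2},\hat q_{1-\alpha/2}].$$
Let $F$ be the distribution function of $G-\hat v(S_{\rm test})-U$. The *calibration error* is
$$\mathrm{Err}=|F(\hat q_{\alpha/2})-\alpha/2|+|F(\hat q_{1-\alpha/2})-(1-\alpha/2)|.$$
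Given the data, the coverage of $\widehat C$ is within $\mathrm{Err}$ of $1-\alpha$. Moreover, each offset is an exact residual quantile at a level within $\mathrm{Err}$ of the intended one. A small error therefore rules out conservative intervals as well.

**Limitations of Imputed Tails.** Suppose the rewards are i.i.d. standard normal and the fitted return model is a point mass at zero. Then $k$-step pseudo-returns have standard deviation at most $\sqrt T$, while $G$ has standard deviation of order $\sqrt H$. An interval calibrated on these pseudo-returns has coverage tending to zero when $T=o(H)$, even with exact weights and unlimited data.

## 3 Calibration by Signed Replay

### 3.1 Overview of the Framework

We estimate the characteristic function of the residual and then invert it. The method has a burn-in $t_0\ge0$ and a memory length $k\ge1$, with $t_0+k\le T$. It reconstructs $L$ steps beyond the burn-in, where
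$$\Lambda=\log\{e(1+K)HNT/\epsilon\},\qquad L=\lceil H\Lambda\rceil,$$
and $K$ is the constant in Condition 1 below. We write $\mathrm i=\sqrt{-1}$. Since $\pi$ denotes a policy, we write $\varpi=3.14\ldots$ for the circle constant.

### 3.2 Signed Pseudo-Returns via Experience Replay

First suppose that $\pi=\pi_b$. The replay buffer holds the reward windows of length $k$ that start at times $u=t_0,\dots,T-k$. Each trajectory supplies $m=T-t_0-k+1$ windows.

Fix a frequency $\omega$. For $0\le a<b\le L$ with $b-a\le k$, define
$$
\begin{aligned}
\widehat M_{0b}&=\frac1N\sum_{i}\exp\Big[\mathrm i\omega\Big\{\sum_{t<t_0+b}\gamma^tR_{it}-\hat v(S_{i0})\Big\}\Big],\\
\widehat M_{ab}&=\frac1{Nm}\sum_{i,u}\exp\Big[\mathrm i\omega\sum_{j=0}^{b-a-1}\gamma^{t_0+a+j}R_{i,u+j}\Big],\qquad a\ge1.
\end{aligned}\tag{1}
$$
The first line describes the observed beginning of the return. The second replays a fragment at times $t_0+a,\dots,t_0+b-1$, with the discounts of those times.

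From each fragment we subtract what shorter fragments already explain:
$$\widehat B_{ab}=\widehat M_{ab}-\sum_{a<j<b}\widehat B_{aj}\widehat M_{jb},\qquad 1\le b-a\le k.\tag{2}$$
All other entries of $\widehat B$ are zero. We then run the backward recursion
$$x_L=1,\qquad x_a=\sum_{b>a}\widehat B_{ab}x_b,\qquad \hat\phi(\omega)=\frac{x_0}{\max\{1,|x_0|\}}.\tag{3}$$

For example, $L=3$ and $k=2$ give
$$x_0=\widehat M_{02}\widehat M_{23}+\widehat M_{01}\widehat M_{13}-\widehat M_{01}\widehat M_{12}\widehat M_{23}.$$
Each product is the characteristic function of a pseudo-return residual assembled from independently replayed fragments. In general, $x_0$ is a signed combination of such products.

### 3.3 Calibration and Off-Policy Subsampling

Put $y_0=HNT$ and $\omega_0=1/\{H(NT)^2\}$. For $|y|\le y_0$, let
$$\widehat F(y)=\frac12-\frac1\varpi\int_{\omega_0}^\infty \operatorname{Im}\{e^{-\mathrm i\omega y}\hat\phi(\omega)\}\,e^{-\epsilon^2\omega^2/2}\,\frac{d\omega}\omega.\tag{4}$$
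Set $\widehat F=0$ to the left of this range and $\widehat F=1$ to the right.

> **Algorithm 1: Signed Replay Calibration**
>
> 1. *(Off-policy only.)* Choose $\ell\le T$. Keep the first $\ell$ steps of trajectory $i$ with probability $\kappa^{-\ell}\prod_{t<\ell}\pi(A_{it}\mid S_{it})/\pi_b(A_{it}\mid S_{it})$, where $\kappa$ bounds the policy ratio. Treat the retained prefixes as the dataset.
> 2. Compute $\hat\phi$ from (1)–(3) and $\widehat F$ from (4).
> 3. For $p\in\{\alpha/2,1-\alpha/2\}$, let $\hat q_p$ be the smallest minimizer of $|\widehat F(y)-p|$ over $|y|\le y_0$.
> 4. Report $\hat v(S_{\rm test})+U+[\hat q_{\alpha/2},\hat q_{1-\alpha/2}]$.
>
> If the buffer is empty, report arbitrary offsets.

**Why Signed Replay Works.** With population moments and $k=L$, the recursion is exact. The terms omitted at memory length $k$ are of order $\lambda^k$. There are about $L$ positions at which an error can occur, but each error is proportional to the local variability of $e^{\mathrm i\omega\gamma^tR_t}$. When the total variability is large, the characteristic function is exponentially small, and it damps the errors with it.

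**Why Not Use the Block Bootstrap.** Concatenating blocks with positive weights discards the dependence across every junction. This generally produces a relative variance bias of order $1/T$ (Hall et al., 1995). Off-policy, subsampling yields blocks of length only $O(\log N)$, so that bias decays logarithmically in $N$.

## 4 Theoretical Results

Fix $\lambda\in[1/2,1)$ and $K\ge0$, and write $\tau=1/(1-\lambda)$. The letter $C$ denotes a numerical constant that may change from line to line.

**Condition 1.**

(i) Under $\pi$, the state chain has an invariant law $\mu_S$. When $S_0\sim\mu_S$, we have $|\operatorname{Corr}\{g(S_0,R_0),h(S_1)\}|\le\lambda$ for all nonconstant square-integrable $g$ and $h$.

(ii) $\chi^2(\mathcal P_0\,\|\,\mu_S)\le K^2$.

(iii) On the test trajectory, $\mathbb E|R_t|\le1$ for all $t$, and $\mathbb E|\hat v(S_{\rm test})|\le H$.

Part (i) is an $L^2$ spectral gap for the chain $(S_t,R_t)$. It does not require reversibility. If $R_t$ and $S_{t+1}$ are conditionally independent given $S_t$, it reduces to the corresponding gap for the state chain. Part (iii) only fixes the units.

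**Theorem 1 (On-Policy Calibration Guarantee).** *Assume Condition 1 and $\pi=\pi_b$. If $K\lambda^{t_0}\le L^{-1/2}$ and $t_0+k\le T$, then*
$$\mathbb E\sup_y|\widehat F(y)-F(y)|+\mathbb E\,\mathrm{Err}\le C\Lambda\Big\{\tau k\lambda^k+\tau^2k^3\sqrt{\frac{L}{Nm}}\Big\}.\tag{5}$$
*For $K\ge1$, take the smallest $t_0$ with $K\lambda^{t_0}\le L^{-1/2}$, and take $k=\min\{T-t_0,\lceil\tau\Lambda\rceil\}$. Then*
$$\mathbb E\,\mathrm{Err}\le C\tau^6\Lambda^5\sqrt H\,\big\{K\lambda^T+(NT)^{-1/2}\big\}.\tag{6}$$

The bound involves neither the accuracy of $\hat v$ nor the size of the state space. The rate $\sqrt{H/(NT)}$ is the usual accuracy of an empirical quantile based on $NT/H$ complete returns. Thus, once $K\lambda^T\le(NT)^{-1/2}$, short trajectories do as well, up to logarithmic factors, as split conformal prediction on full-length trajectories with the same number of transitions. If the bound is less than $\alpha$, subtracting it from $\alpha$ gives coverage of at least $1-\alpha$ in finite samples.

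**Condition 2.** Both policies are known, and $\pi(\cdot\mid s)\le\kappa\,\pi_b(\cdot\mid s)$ for all $s$, where $\kappa>1$.

Define
$$\beta=\frac{\log(1/\lambda)}{\log\kappa+2\log(1/\lambda)},\qquad \ell^*=\frac{\log N}{\log(\kappa/\lambda^2)}.$$

**Theorem 2 (Off-Policy Calibration Guarantee).** *Assume Conditions 1 and 2, with $K\ge1$ and $N\ge2$. Run Algorithm 1 with $\ell=\min\{T,\lceil\ell^*\rceil\}$, and apply the tuning of (6) to the retained prefixes. Then*
$$\mathbb E\,\mathrm{Err}\le C\sqrt\kappa\,K\tau^6\Lambda^5\sqrt H\,\big\{\lambda^T+N^{-\beta}\big\}.$$

The sample size is polynomial in $H$, and the behavior chain need not mix. The next result shows that both rates are optimal. Write $r=\lambda^T+(NT)^{-1/2}$ on-policy and $r=\lambda^T+N^{-\beta}$ off-policy.

**Theorem 3 (Minimax Lower Bounds).** *Let $K\ge1$, $N\ge2$, $\alpha<1/4$ and $\hat v=0$. In each setting there are fixed state and action spaces, fixed policies, and a constant $c>0$ depending only on $(\alpha,\lambda,\kappa)$, with the following properties. In the off-policy setting, the policies satisfy Condition 2.*

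*(a) Every calibration rule has $\mathbb E\,\mathrm{Err}\ge c\min\{1,\sqrt H\,r\}$ on some MDP satisfying Condition 1.*

*(b) Let $\widehat C$ be any randomized interval-valued function of the data and the test state. Suppose it has coverage at least $1-\alpha$ on every MDP satisfying Condition 1. Then on one such MDP, whose rewards under $\pi$ are i.i.d. standard normal,*
$$\Pr\{\operatorname{length}(\widehat C)\ge cHr\}\ge1-4\alpha.$$

The oracle interval in part (b) has length of order $\sqrt H$. So $\sqrt H\,r$ is the optimal calibration error when it is small, and a lower bound on the inflation of length when it is large.

**Corollary 1 (Sharp Threshold).** *Fix $\lambda$, $\kappa$, $K\ge1$, $\alpha<1/4$ and $\varrho\in(0,1)$. Let $H\to\infty$ with $\epsilon=1/H$, and put*
$$T^*=\frac{\log H}{2\log(1/\lambda)}.$$

*(a) If $T\ge(1+\varrho)T^*$, then Algorithm 1 has $\mathbb E\,\mathrm{Err}\to0$ uniformly under Condition 1. It suffices to use $N=\lceil H^{1+\varrho}/T\rceil$ trajectories on-policy, or $N=\lceil H^{(1+\varrho)/(2\beta)}\rceil$ under Condition 2.*

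*(b) If $T\le(1-\varrho)T^*$, then for any $N$ the minimax calibration error stays bounded away from zero. In the sense of Theorem 3(b), every valid interval exceeds the oracle length by a factor of order at least $H^{\varrho/2}$.*

This follows by substituting $\lambda^{T^*}=H^{-1/2}$ in Theorems 1–3.

Condition 1(i) involves the reward as well as the state. The last theorem shows that this is needed for an exponential rate.

**Theorem 4 (State Mixing Is Not Enough).** *There are numerical constants $c,C>0$ with the following property. Let $H\ge CT^2$, $\epsilon\le1/T$ and $\hat v=0$. For every $N$ and every estimator $\widehat F$, there is an on-policy MDP with i.i.d. states, satisfying Condition 1(ii)–(iii) with $K=0$, on which*
$$\mathbb E\sup_y|\widehat F(y)-F(y)|\ge c/T.$$

**Remark.** The proofs give four further facts.

1. *Stationary start.* When $K=0$ we may take $t_0=0$ in (5). The bias then has no factor $\sqrt H$. For fixed $\lambda$ and accuracy, with $N$ and $1/\epsilon$ polynomial in $H$, trajectories of length $O(\log\log H)$ suffice.
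2. *No gap.* Appendix D also covers $\lambda=1$. In that case the minimax error is bounded away from zero for all $T\le H$ and all $N$.
3. *Gaps over several steps.* Theorem 1 can be applied to the process observed every $j$ steps, with discount $\gamma^j$. It then suffices that $(S_0,\sum_{t<j}\gamma^tR_t)$ and $S_j$ have maximal correlation at most $\lambda$.
4. *Quantile models.* The two tails can be calibrated around different predictors, such as lower and upper quantiles from a distributional RL model.

## 5 Examples

The following examples are analytic. We report no simulations.

**Example 1: two states with irrelevant features.** In the two-state experiment of Gan et al. (2025), the transition matrix has second eigenvalue $-0.2$, and the reward is a function of the state plus independent noise. The maximal correlation is therefore $0.2$. Adding any number of features that are redrawn independently at every step changes neither this value nor our bounds.

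**Example 2: continuous states.** Suppose that under $\pi$ the state follows $S_{t+1}=\Theta S_t+(I-\Theta\Theta^\top)^{1/2}\xi_t$, with standard normal noise and $\|\Theta\|\le\lambda$. Condition 1(i) holds in every dimension and for every measurable reward function of the state, by the Gaussian result quoted in Appendix D. It still holds if the state is observed through an unknown bijection.

**Example 3: rare adverse events.** Let the rewards be i.i.d., equal to $-1$ with probability $1/H$ and to $0$ otherwise. As $H\to\infty$, the loss $-G$ converges in law to $\sum_je^{-\Gamma_j}$, where the $\Gamma_j$ are the points of a unit-rate Poisson process. A normal approximation is thus inconsistent even with the exact mean and variance. Theorem 1 covers this case and its dependent versions under Condition 1.

## 6 Conclusion

Under a spectral gap, an infinite-horizon return can be calibrated without observing it and without modeling it. We found the required trajectory length with its constant, and the optimal error up to logarithmic factors.

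The results have limitations. Coverage is marginal over the initial state, and it comes from estimating the residual law, with no appeal to exchangeability. Tuning uses upper bounds on $\lambda$ and $K$, and the off-policy result needs the behavior policy. The powers of $\tau$ and $\Lambda$ are not optimized, so optimality is claimed for fixed $\lambda$, $K$ and $\kappa$. The exact rate under state mixing alone remains open.

## Appendix A. Preliminaries

Until Lemma 4, we work under the hypotheses of (5).

**The chain.** Under $\pi$, the process $X_t=(S_t,R_t)$ is a Markov chain. Let $P$ be its kernel and $\mu$ the invariant law induced by $\mu_S$. We write $\|\cdot\|$ for the norm of complex $L^2(\mu)$, set $\Pi g=\mu(g)$, and let $\operatorname{sd}(g)=\|g-\mu(g)\|$.

We have $Pg(X_0)=\mathbb E[h(S_1)\mid X_0]$, where $h(s)=\mathbb E[g(X_1)\mid S_1=s]$. Hence Condition 1(i) gives $\|P-\Pi\|\le\lambda$.

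Let $\nu_t$ be the law of $X_t$ when $S_0\sim\mathcal P_0$. Define
$$\nu=\frac1m\sum_{u=t_0}^{T-k}\nu_u,\qquad \chi=L^{-1/2}.$$
The adjoint of $P-\Pi$ also has norm at most $\lambda$, so $\|d\nu_t/d\mu-1\|\le K\lambda^t$. Therefore, if $\rho=\nu$ or $\rho=\nu_t$ with $t\ge t_0$,
$$|\rho(g)-\mu(g)|\le\chi\operatorname{sd}(g),\qquad|\rho(g)|\le\sqrt2\,\|g\|.\tag{7}$$

**Moments and cumulants.** Fix $\omega$. For $j\ge1$, put $f_j(s,r)=\exp(\mathrm i\omega\gamma^{t_0+j}r)$. Also put
$$f_0(x)=\mathbb E\Big[\exp\Big(\mathrm i\omega\Big\{\sum_{t\le t_0}\gamma^tR_t-\hat v(S_0)\Big\}\Big)\Bigm|X_{t_0}=x\Big].$$
All of these functions have modulus at most one. Write
$$\sigma_j=\operatorname{sd}(f_j)\le1,\qquad V_{ab}=\sum_{a\le j<b}\sigma_j^2,\qquad V=V_{0L}.$$

Let $\rho_0=\nu_{t_0}$, and let $\rho_a=\nu$ for $a\ge1$. Define the operator $\Delta g=Pg-\nu(g)$. For $0\le a<b\le L$, set
$$M_{ab}=\rho_a(f_aPf_{a+1}\cdots Pf_{b-1}),\qquad B_{ab}=\rho_a(f_a\Delta f_{a+1}\cdots\Delta f_{b-1}),$$
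where each operator acts on everything to its right. Complete these to upper triangular matrices with $M_{aa}=1$ and $B_{aa}=0$.

By the Markov property, $\mathbb E\widehat M_{ab}=M_{ab}$ whenever $1\le b-a\le k$. We call these entries the *band*. Also, $M_{0L}=\phi(\omega)$ is the characteristic function of
$$Y_L=\sum_{t<t_0+L}\gamma^tR_t-\hat v(S_0).$$

**Lemma 1 (Renewal Identity).** $M=(I-B)^{-1}$.

*Proof.* Substitute $Pg=\Delta g+\nu(g)$ from left to right in $M_{ab}$, stopping at the first use of the second term. This gives $M_{ab}=\sum_{a<j\le b}B_{aj}M_{jb}$, that is, $M=I+BM$. ∎

**Lemma 2 (Decay of Memory).** *If $b-a\ge2$, then*
$$|B_{ab}|\le C\lambda^{b-a}(\sigma_a+\chi)\sigma_{b-1}.$$
*Consequently, all absolute row and column sums of $M^{-1}$ are at most $C_1\tau$, for a numerical constant $C_1$.*

*Proof.* Put $\bar\lambda^2=\lambda^2+\chi^2$. Orthogonality and (7) give
$$\|\Delta g\|^2=\|Pg-\mu(g)\|^2+|\nu(g)-\mu(g)|^2\le\bar\lambda^2\operatorname{sd}(g)^2.$$
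Since $\lambda\ge1/2$, we have $\bar\lambda^j\le\lambda^j(1+4/L)^{j/2}\le e^2\lambda^j$ for $j\le L$.

Take $g=f_{a+1}\Delta\cdots\Delta f_{b-1}$. Multiplication by $f_j$ does not increase the norm, so $\operatorname{sd}(g)\le\bar\lambda^{b-a-2}\sigma_{b-1}$. Now decompose
$$B_{ab}=\mu\{(f_a-\mu(f_a))\Delta g\}+\mu(f_a)\,\mu(\Delta g)+(\rho_a-\mu)(f_a\Delta g).$$
The three terms are at most $\sigma_a\bar\lambda\operatorname{sd}(g)$, $\chi\operatorname{sd}(g)$ and $\chi\bar\lambda\operatorname{sd}(g)$ in modulus. This proves the first claim. The second follows from Lemma 1, the bound $|B_{a,a+1}|\le1$ and a geometric sum. ∎

The next proof uses the factorization of León and Perron (2004), in the nonreversible form of Fan et al. (2021).

**Lemma 3 (Damping).** *For $a\le b$, we have $|M_{ab}|\le2\exp\{-V_{ab}/(6\tau)\}$.*

*Proof.* Let $J=\Pi+\sqrt\lambda(I-\Pi)$ and $Q=\Pi+\lambda^{-1}(P-\Pi)$. Then $P=JQJ$, both $J$ and $Q$ are contractions, and $J1=1$.

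Suppose $|f|\le1$ and $\|g\|=1$. Write $\operatorname{sd}(f)=\sin\vartheta$ and $\operatorname{sd}(g)=\sin\varphi$, with both angles in $[0,\varpi/2]$. Then $|\mu(f)|\le\cos\vartheta$ and $|\mu(g)|=\cos\varphi$. Hence
$$\|Jg\|^2=1-(1-\lambda)\sin^2\varphi,\qquad|\mu(fJg)|\le\cos(\vartheta-\varphi).$$
It follows that
$$
\begin{aligned}
\|JfJg\|^2&=\lambda\|fJg\|^2+(1-\lambda)|\mu(fJg)|^2\\
&\le1-(1-\lambda)\{\lambda\sin^2\varphi+\sin^2(\vartheta-\varphi)\}.
\end{aligned}
$$
By the Cauchy–Schwarz inequality,
$$\sin^2\vartheta\le\{\sin\varphi+|\sin(\vartheta-\varphi)|\}^2\le3\{\tfrac12\sin^2\varphi+\sin^2(\vartheta-\varphi)\}.$$
Since $\lambda\ge1/2$, we conclude that $\|JfJ\|\le\exp\{-\operatorname{sd}(f)^2/(6\tau)\}$.

For $b-a\ge2$,
$$Pf_{a+1}\cdots Pf_{b-1}=JQ(Jf_{a+1}J)\cdots Q(Jf_{b-1}J)1.$$
By (7), $|M_{ab}|\le\sqrt2\exp\{-(V_{ab}-\sigma_a^2)/(6\tau)\}$. This implies the claim because $\tau\ge2$. The cases $b-a\le1$ are immediate. ∎

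The lower bounds use random relabeling of states, a device of the kind used by Barber (2020) and Foster et al. (2022).

**Lemma 4 (Relabeling).** *Consider an MDP on $\mathbb R^d\cup\{\dagger\}$ with policies that ignore the state. Suppose that the test state and the recorded states other than $\dagger$ are almost surely distinct. Define the* blinded law *of the data, test state and test return by replacing those states with i.i.d. uniform variables, independent of everything else. Then the blinded law is a total variation limit of mixtures of laws generated by isomorphic MDPs on $[0,1)\cup\{\dagger\}$.*

*Proof.* Identify $\mathbb R^d$ with $[0,1)$ through a Borel bijection. Cut $[0,1)$ into $n$ equal intervals, permute them uniformly at random, and rotate each by an independent uniform amount. Every realization is a bijection, so it defines an isomorphic MDP.

Condition on the original trajectories, and suppose the relevant states lie in distinct intervals. Their images are then i.i.d. uniform variables conditioned to lie in distinct intervals. This law is within $(NT+1)^2/n$ of the product law in total variation. The probability that the original states lie in distinct intervals tends to one as $n\to\infty$. ∎

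## Appendix B. Proof of Theorem 1

If $k<\tau$, then $\lambda^k\ge1/4$ and (5) is trivial. Indeed, $\mathrm{Err}\le2$, and $|\widehat F|\le C\Lambda$ by (13) below. So assume $k\ge\tau$, and put $\eta=\sqrt{L/(Nm)}$.

**Main idea.** We prove that, for every frequency $\omega$,
$$\mathbb E|\hat\phi(\omega)-\phi(\omega)|\le C(\tau k\lambda^k+\tau^2k^3\eta).\tag{8}$$
The total error in $\widehat B$ grows at most linearly in $V$, while Lemma 3 damps its effect exponentially in $V$.

For a matrix, let $|\cdot|_1$ be the sum of the absolute values of its entries. Let $\|\cdot\|_{\rm row}$ and $\|\cdot\|_{\rm col}$ be its largest absolute row and column sums.

**(1) Sampling error of the moments.** Let $D=\widehat M-M$ on the band, and $D=0$ elsewhere. For the first row, $\mathbb E|D_{0b}|^2\le1/N$.

Fix a band entry with $a\ge1$. Let $W_u$ be $\prod_{j=0}^{b-a-1}f_{a+j}(X_{u+j})$ minus its stationary mean, and let $w^2$ be its stationary variance. Then $|W_u|\le2$. Comparing the product with $\prod_j\mu(f_{a+j})$ gives
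$$w\le\min\Big\{1,\sum_{a\le j<b}\sigma_j\Big\}.$$

For a lag $s\ge0$, put $h(x)=\mathbb E[W_u\overline{W}_{u+s}\mid X_u=x]$. If $s\ge k$, the conditional mean of $W_{u+s}$ given the path up to time $u+k-1$ has stationary $L^2$ norm at most $\lambda^{s-k+1}w$. Thus, for all $s\ge0$,
$$\mu(|h|)\le\lambda^{(s-k)_+}w^2,\qquad\|h\|\le2\lambda^{(s-k)_+}w.$$
By (7), $|\mathbb EW_u\overline W_{u+s}|\le\lambda^{(s-k)_+}(w+\chi)^2$ for $u\ge t_0$. We sum over lags and use unbiasedness and the independence of trajectories to obtain
$$\mathbb E|D_{ab}|^2\le\frac{2(k+\tau)(w+\chi)^2}{Nm}\le\frac{4k(w+\chi)^2}{Nm}.$$

There are at most $Lk$ band intervals $[a,b)$, and each index lies in at most $k^2$ of them. Also $\sum_{j<L}\sigma_j\le\sqrt{LV}$, $L\chi=\sqrt L$ and $m\le L$. Therefore
$$\mathbb E|D|_1\le Ck^{5/2}\eta(1+\sqrt V),\qquad 
\mathbb E\|D\|_{\rm row}\le\Big(k\sum_{a,b}\mathbb E|D_{ab}|^2\Big)^{1/2}\le Ck^{3/2}\eta.\tag{9}$$

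**(2) From moments to cumulants.** Let $\mathcal G=\{C_1\tau\|D\|_{\rm row}\le1/2\}$. By (9) and Markov's inequality,
$$\Pr(\mathcal G^c)\le C\tau k^{3/2}\eta.\tag{10}$$

The recursion (2) says that $\widehat B$ agrees with $I-(M+D)^{-1}$ on the band. On the band, $\widehat B-B$ therefore equals
$$M^{-1}-(M+D)^{-1}=M^{-1}D(M+D)^{-1}.$$
On $\mathcal G$, Lemma 2 and the Neumann series give $\|(M+D)^{-1}\|_{\rm row}\le2C_1\tau$. Hence, on $\mathcal G$,
$$\sum_{\rm band}|\widehat B_{ab}-B_{ab}|\le\|M^{-1}\|_{\rm col}\,|D|_1\,\|(M+D)^{-1}\|_{\rm row}\le C\tau^2|D|_1.\tag{11}$$

**(3) Propagation through the horizon.** Put
$$\Xi=\widehat B-B,\qquad\theta=\frac1{6k},\qquad\mathsf e=\sum_{a<b}|\Xi_{ab}|e^{\theta V_{ab}}.$$
On the band, $e^{\theta V_{ab}}\le e^{1/6}$. Off the band, $\Xi=-B$. By Lemma 2 and the Cauchy–Schwarz inequality, the off-band entries contribute to $\mathsf e$ at most
$$C\sum_{j>k}(\lambda e^\theta)^j\sum_a(\sigma_a+\chi)\sigma_{a+j-1}\le C\tau\lambda^k(V+\sqrt V).$$
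Here we used $\lambda e^\theta\le e^{-5/(6\tau)}$ and $e^{\theta k}=e^{1/6}$.

Together with (11), this shows that $\mathsf e\le Z(1+\theta V)$ on $\mathcal G$, where
$$Z=C\,\frac{\tau^2|D|_1+\tau\lambda^k(1+V)}{1+\theta V}.$$
Since $1+V\le6k(1+\theta V)$ and $1+\sqrt V\le C\sqrt k(1+\theta V)$, the bound (9) gives
$$\mathbb EZ\le C(\tau k\lambda^k+\tau^2k^3\eta).\tag{12}$$

By (3), $x_0$ is the $(0,L)$ entry of
$$(I-\widehat B)^{-1}=\sum_{n\ge0}M(\Xi M)^n.$$
The sum is finite because $\Xi$ is strictly upper triangular. The $(0,L)$ entry of the $n$th term is
$$\sum_{a_1<b_1\le a_2<\cdots\le a_n<b_n}M_{0a_1}\Xi_{a_1b_1}M_{b_1a_2}\cdots\Xi_{a_nb_n}M_{b_nL}.$$
Apply Lemma 3 to the $n+1$ factors of $M$, noting that $\theta\le1/(6\tau)$. Each summand has modulus at most
$$2^{n+1}e^{-\theta V}\prod_{j=1}^n|\Xi_{a_jb_j}|e^{\theta V_{a_jb_j}}.$$
Each unordered set of $n$ distinct intervals occurs at most once. The whole term is therefore at most $2e^{-\theta V}(2\mathsf e)^n/n!$. Summing over $n\ge1$ yields
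$$|x_0-\phi(\omega)|\le2e^{-\theta V}(e^{2\mathsf e}-1)\le4\,\mathsf e\exp(2\mathsf e-\theta V).$$

On $\mathcal G\cap\{Z\le1/4\}$, the right side is at most
$$4Z(1+\theta V)e^{(1-\theta V)/2}\le8Z.$$
Projection onto the unit disc does not increase the distance to $\phi(\omega)$, and it makes that distance at most $2$. Hence, in all cases,
$$|\hat\phi(\omega)-\phi(\omega)|\le8Z+2\cdot\mathbf 1_{\mathcal G^c}.$$
Now (10) and (12) prove (8).

**(4) Inversion.** Let $F_L$ be the distribution function of $Y_L-U$. The inversion formula of Gil-Pelaez (1951) states that
$$F_L(y)=\frac12-\frac1\varpi\int_0^\infty\operatorname{Im}\{e^{-\mathrm i\omega y}\phi(\omega)\}e^{-\epsilon^2\omega^2/2}\frac{d\omega}\omega.$$
For $|y|\le y_0$, the imaginary part is at most $\omega\,\mathbb E|Y_L-y|\le3\omega y_0$ in modulus. The range $\omega<\omega_0$ thus contributes at most $3/(NT)$. On the remaining range we use (8), Fubini's theorem and
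$$\int_{\omega_0}^\infty e^{-\epsilon^2\omega^2/2}\frac{d\omega}\omega\le1+\log\frac1{\epsilon\omega_0}\le2\Lambda.\tag{13}$$

The density of $U$ is at most $1/\epsilon$, so $\sup_y|F(y)-F_L(y)|\le H\gamma^L/\epsilon\le1/(NT)$. By Markov's inequality, $F$ assigns mass at most $3/(NT)$ outside $[-y_0,y_0]$. Since $1/(NT)\le\eta$, these estimates prove the bound on $\widehat F$ in (5).

Because $F$ is continuous, for each $p$ some $y\in[-y_0,y_0]$ satisfies $|F(y)-p|\le3/(NT)$. By the definition of $\hat q_p$,
$$|F(\hat q_p)-p|\le2\sup_y|\widehat F(y)-F(y)|+3/(NT).$$
This completes the proof of (5).

**(5) Tuning.** Let $K\ge1$. Minimality of $t_0$ gives $\lambda^{-t_0}\le2K\sqrt L$, and hence $t_0\le C\tau\Lambda$. If $T\le t_0$, then $K\sqrt L\lambda^T\ge1/2$, and (6) is trivial. Otherwise,
$$\lambda^k\le2K\sqrt L\,\lambda^T+\frac1{NT},\qquad m\ge\frac T{t_0+k}\ge\frac T{C\tau\Lambda}.$$
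Substituting these bounds in (5), together with $k\le2\tau\Lambda$ and $L\le2H\Lambda$, gives (6). ∎

## Appendix C. Proof of Theorem 2

The product of the first $\ell$ policy ratios is the density of a target prefix with respect to a behavior prefix. Hence the number $N'$ of retained prefixes is $\mathrm{Binomial}(N,\kappa^{-\ell})$. Given $N'$, these prefixes are i.i.d. with the target law. Applying (6) conditionally gives
$$\mathbb E[\mathrm{Err}\mid N']\le C\tau^6\Lambda^5\sqrt H\,\{K\lambda^\ell+(N'+1)^{-1/2}\}.$$
This also holds when $N'=0$, because $\mathrm{Err}\le2$.

For this binomial law, $\mathbb E(N'+1)^{-1}\le\kappa^\ell/N$. By definition, $\lambda^{\ell^*}=N^{-\beta}$ and $\kappa^{\ell^*}/N=N^{-2\beta}$. Therefore
$$\lambda^\ell\le\lambda^T+N^{-\beta},\qquad\mathbb E(N'+1)^{-1/2}\le\sqrt\kappa\,N^{-\beta}.$$
Taking expectations proves the theorem. ∎

## Appendix D. Proof of Theorem 3

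**Main idea.** A shift register delays a change in the mean reward until late in the trajectory or beyond its end. Relabeling then hides the contents of the register.

**(1) Construction.** Fix an integer $d$ with $1\le d\le T$, and a number $\delta$ with
$$0\le\delta\le\frac{\lambda^d}{5\sqrt{\min\{d,\tau\}}}.\tag{14}$$
The state is a vector $z=(z_0,\dots,z_{d-1})\in\mathbb R^d$ or an absorbing state $\dagger$ with zero rewards. Action $0$ gives reward zero and leads to $\dagger$. Action $1$ gives reward $z_0+\delta$ and leads to
$$z_j'=\lambda z_{j+1}+\sqrt{1-\lambda^2}\,\xi_j\quad(j<d-1),\qquad z'_{d-1}=\xi_{d-1},$$
where the $\xi_j$ are fresh standard normal variables.

The target policy always takes action $1$. In the off-policy setting, the behavior policy takes it with probability $1/\kappa$. The initial coordinates are independent, with $z_j\sim\mathcal N(-\delta\lambda^{-j},1)$.

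Under $\pi$, the law $\mathcal N(0,I_d)$ is invariant. For jointly Gaussian vectors, the maximal correlation equals the largest correlation between linear functions (Kolmogorov and Rozanov, 1960). Here that correlation is at most $\lambda$, so Condition 1(i) holds. Condition 1(ii) holds because
$$\chi^2(\mathcal P_0\|\mu_S)=\exp\Big(\delta^2\sum_{j<d}\lambda^{-2j}\Big)-1\le e^{1/25}-1\le1.$$

Rewards at different times depend on disjoint sets of independent normal variables. Under $\pi$ they are therefore independent, with $R_t\sim\mathcal N(0,1)$ for $t<d$ and $R_t\sim\mathcal N(\delta,1)$ for $t\ge d$. In particular, $\mathbb E|R_t|\le\sqrt{2/\varpi}+1/5\le1$. Moreover,
$$G\sim\mathcal N\big(\delta\gamma^dH,\ (1-\gamma^2)^{-1}\big),\qquad\gamma^d\ge\gamma^H\ge1/4.\tag{15}$$

**(2) Indistinguishability.** The last coordinate of each state is a fresh continuous variable, so Lemma 4 applies. Let $Q_\delta$ be the blinded law of the data and the test state. We consider three choices of $(d,\delta)$.

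- Take $d=T$, with equality in (14). No recorded reward is shifted, so $Q_\delta=Q_0$.
- On-policy, take $d=1$ and $\delta=c(NT)^{-1/2}$. Then $\mathrm{KL}(Q_0\|Q_\delta)\le NT\delta^2/2=c^2/2$.
- Off-policy, if $\lceil\ell^*\rceil<T$, take $d=\lceil\ell^*\rceil$ and $\delta=c\lambda^d\ge cN^{-\beta}/2$. The reward at time $t\ge d$ is shifted only if the first $t+1$ actions all equal $1$. Hence
$$\mathrm{KL}(Q_0\|Q_\delta)\le\frac{N\delta^2}2\sum_{t\ge d}\kappa^{-t-1}\le\frac{c^2}{2(\kappa-1)}.$$

If $\lceil\ell^*\rceil\ge T$, then $N^{-\beta}\le2\lambda^T$, so the first choice suffices off-policy.

For small $c$, (14) holds in each case, and Pinsker's inequality gives $d_{\rm TV}(Q_0,Q_\delta)\le\alpha$. Use the applicable choice with the largest $\delta$. After decreasing $c$, we have $\delta\ge cr$.

**(3) Proof of part (a).** By (15), the two residual laws are normal with a common variance of at most $2H$. Their means differ by $h\ge\delta\sqrt H/6$ standard deviations. Any value of $\hat q_{\alpha/2}$ is at least $h/2$ standard deviations from one of the two true quantiles. The two calibration errors therefore sum to at least $c_\alpha\min\{1,h\}$, where $c_\alpha>0$ depends only on $\alpha$.

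Integrating against the minimum of $Q_0$ and $Q_\delta$ shows that the two blinded risks sum to at least $(1-\alpha)c_\alpha\min\{1,h\}$. The loss is bounded, and relabeling preserves both $F$ and Condition 1. By Lemma 4, the supremum of the risk over the class is at least each blinded risk. This proves part (a).

**(4) Proof of part (b).** By Lemma 4, the coverage guarantee passes to both blinded laws. Under these laws, the test return is independent of $\widehat C$. Compute $\widehat C$ under $Q_0$, and let $G\sim\mathcal N(0,(1-\gamma^2)^{-1})$ be independent of it. Then
$$\Pr(G\in\widehat C)\ge1-\alpha,\qquad\Pr(G+\delta\gamma^dH\in\widehat C)\ge1-2\alpha.$$
So with probability at least $1-3\alpha$, the interval contains both points and has length at least $\delta H/4$. By Lemma 4, it has this length with probability at least $1-4\alpha$ for some relabeling of the MDP with $\delta=0$. ∎

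The choice $d=T$ remains valid when $\lambda=1$ and $\tau=\infty$. It gives $\delta=1/(5\sqrt T)$ and $h\ge1/30$, which proves item 2 of the Remark.

## Appendix E. Proof of Theorem 4

**Main idea.** We add a telescoping term to the rewards. It hides a band of frequencies from every short trajectory, but that band still affects the return. In this appendix, a tilde denotes the characteristic function of a density.

**(1) Construction.** Let $p_0(x)\propto\sin^4(x/4)/x^4$ be a probability density. It is symmetric, and it has a finite first moment and an integrable derivative. The function $\tilde p_0$ is nonnegative and vanishes outside $(-1,1)$.

Put $\Omega=8T$. Let the states $S_t$ be i.i.d. with density $p(x)=p_0(x)(1+\cos\Omega x)$. Then $\tilde p$ is supported in $\{0,\pm\Omega\}+[-1,1]$. Define two further densities by $g_\pm(x)=p_0(x)(1\pm\sin4x)$. They satisfy
$$\tilde g_\pm(y)=\tilde p_0(y)\pm\tfrac{\mathrm i}2\,\tilde p_0(y-4),\qquad y\ge0.$$

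Let the $\xi_t$ be i.i.d. and independent of the states. Each is zero with probability $1-1/H$, and otherwise has density $g_\pm$. The two MDPs have rewards and returns
$$R_t=S_t-\gamma S_{t+1}+\xi_t/T,\qquad G=S_0+\frac1T\sum_{t\ge0}\gamma^t\xi_t.$$
There is a numerical constant $A\ge1$ with $\mathbb E|R_t|\le A$. Dividing the rewards by $A$ enforces Condition 1(iii). For distances between distribution functions, this is equivalent to keeping the rewards and replacing $\epsilon$ by $A\epsilon$, which we do.

**(2) The recorded rewards have the same law.** Set $\omega_{-1}=\omega_T=0$, and in this step let $\omega_0,\dots,\omega_{T-1}$ be arbitrary real numbers. The joint characteristic function of $(R_0,\dots,R_{T-1})$ is
$$\prod_{t=0}^T\tilde p(\omega_t-\gamma\omega_{t-1})\ \prod_{t=0}^{T-1}\Big\{1+\frac{\tilde g_\pm(\omega_t/T)-1}H\Big\}.$$
Suppose the first product is nonzero and $H\ge8T^2$. Since $\omega_t=\sum_{s\le t}\gamma^{t-s}(\omega_s-\gamma\omega_{s-1})$, we have, for $t<T$,
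$$\operatorname{dist}(\omega_t,\Omega\mathbb Z)\le T+\Omega\sum_{j<T}(1-\gamma^j)\le T+\Omega T^2/H\le2T.$$
Thus $|\omega_t|/T\notin(3,5)$, and the second product is the same for both signs. The two blinded laws of the data therefore coincide for every $N$.

**(3) The returns have different laws.** The characteristic function of $\sum_t\gamma^t\xi_t$ is
$$\Psi_\pm(y)=\prod_{t\ge0}\Big\{1+\frac{\tilde g_\pm(\gamma^ty)-1}H\Big\}.$$
The function $(\tilde g_\pm(x)-1)/x$ extends continuously to $[0,9]$. Up to an error $O(1/H)$, the sum of the logarithms of the factors is a Riemann sum of this function on the grid $\{\gamma^ty\}$. Hence, as $H\to\infty$ and uniformly for $y\in[7,9]$,
$$\Psi_\pm(y)\to\exp\Big\{\int_0^y\frac{\tilde p_0(x)-1}x\,dx\pm\mathrm i\varphi_0\Big\},\qquad\varphi_0=\frac12\int_3^5\frac{\tilde p_0(x-4)}x\,dx\in(0,\tfrac13].$$
None of these quantities depends on $T$. So once $H$ exceeds a numerical constant, $\operatorname{Im}(\Psi_+-\Psi_-)\ge c$ on $[7,9]$.

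Take the test function
$$h(x)=p_0(x)e^{\mathrm i\Omega x}=\frac1{2\varpi}\int\tilde p_0(\omega-\Omega)e^{\mathrm i\omega x}\,d\omega.$$
For $|\omega-\Omega|\le1$, we have $\tilde p(\omega)=\tilde p_0(\omega-\Omega)/2$, $\omega/T\in[7,9]$ and $\epsilon\omega\le9$. Let $F_\pm$ be the two residual distribution functions. Then
$$\operatorname{Im}\int h\,d(F_+-F_-)=\frac1{4\varpi}\int\tilde p_0(\omega-\Omega)^2e^{-A^2\epsilon^2\omega^2/2}\operatorname{Im}(\Psi_+-\Psi_-)(\omega/T)\,d\omega\ge c.$$
Integration by parts bounds the left side by $\sup|F_+-F_-|\int|h'|$, and $\int|h'|\le CT$. Therefore $\sup|F_+-F_-|\ge c/T$, after decreasing $c$.

By step (2) and the triangle inequality, every estimator has blinded risk at least $c/(2T)$ under one of the two signs. Relabeling keeps the states i.i.d., so Lemma 4 completes the proof. ∎
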